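# BEST SIDE INFORMATION FOR DIRICHLET-WEIGHTED UNIVERSAL PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2004) studied two-stock universal portfolios whose side information names the better stock of each day. We ask which side information makes the universal wealth largest, when it may have any number of states and may depend on the whole price sequence. For two stocks, naming the winner is optimal under every weighting. For $m$ stocks and a Dirichlet weighting with parameter sum $c$, its worst-case loss is a factor of exact order $(1+n\delta)^{(m-2)c}$. Here $n$ is the number of days, and $\delta$ bounds the relative shortfall of each stock from the day's winner. Nevertheless, $m$ suitably chosen states always come within a factor $e^{K\delta}$ of the best side information, where $K$ depends only on the Dirichlet parameters. The number $m$ cannot be reduced. For $m\ge3$ the factor cannot be replaced by 1, and the bound fails for some smooth non-Dirichlet weightings. The proof rests on an analogue of Hu's Gaussian covariance inequality, valid for exponential functions under every Dirichlet distribution.

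AMS Subject Classification: 91G10, 60E15.

Key words and phrases: Universal portfolio, side information, Dirichlet distribution, covariance inequality, optimal partition.

**1. Introduction and preliminaries.** In Cover and Ordentlich (1996), an investor observes a state before each trading day and runs a separate universal portfolio in each state. Tan (2004) took two stocks and a state that correctly names the better stock of the day. He showed that the beta $(\alpha_1,\alpha_2)$ weighting then comes within a factor of order $n^{\alpha_1+\alpha_2}$ of the wealth obtained by always holding the better stock.

This side information plainly maximizes the target wealth. It is less clear that it maximizes the universal wealth, because the investor pays separately for learning the meaning of each state. We ask which side information is best for the universal investor, and how many states it needs. Tan's choice turns out to be optimal for two stocks and polynomially suboptimal, in the worst case, for three or more (Theorem 3). Our main result is that, for every Dirichlet weighting, it is nearly optimal to name the best of at most $m$ suitable portfolios. The loss is bounded independently of $n$ and vanishes with the size of the daily price differences (Theorem 2).

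Earlier work treats different questions. Mathis and Cover (2005) test whether given side information is useful. Bhatt, Ryu and Kim (2023) design a strategy that competes with the best state function in a given class. Our problem is a form of Bayesian clustering of the trading days. For Gaussian Dirichlet process mixtures, Rajkowski (2019) showed that the most probable partition is convex. For bounded data its number of clusters stays bounded, although that number can be large.

We bound the number of states by producing vectors with pairwise negative inner products, as Khot and Naor (2009) did for a quadratic objective. Our objective is not quadratic, and a covariance inequality is needed. Hu (1997) proved that the covariance of two convex functions of a Gaussian vector is at least the covariance of their best affine approximations; see also Hargé (2004). Bonnefont, Hillion and Saumard (2023) proved this for all distributions on the line with finite variance, and for product measures under sign conditions on second derivatives. Theorem 1 establishes it for exponential functions under Dirichlet distributions of any dimension. The case $m=2$ of that theorem is contained in their one-dimensional result.

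Consider $m\ge2$ stocks with nonzero *price-relative vectors* $\mathbf x_t\in[0,\infty)^m$, $t=1,\dots,n$. Let $B$ be the simplex of portfolios and $\mu$ a probability measure on $B$, called the *weighting*. For side information $y^n=(y_1,\dots,y_n)$, the *universal wealth* of Cover and Ordentlich is

$$\hat S_n(\mathbf x^n\mid y^n)=\prod_y\int_B\prod_{t:\,y_t=y}\mathbf b\cdot\mathbf x_t\,d\mu(\mathbf b).\tag{1}$$

Let $W_k=W_k(\mathbf x^n)$ be the maximum of (1) over all $y^n$ with at most $k$ states. Let $W_\infty$ be the maximum over all $y^n$.

Rescaling $\mathbf x_t$ does not affect ratios of wealths, so we assume $\max_ix_{ti}=1$. The *shortfall vector* of day $t$ is $\mathbf u_t=\mathbf 1-\mathbf x_t$. The *spread* of $\mathbf x^n$ is $\max_{t,i}u_{ti}\in[0,1]$. We call $y^n\in\{1,\dots,m\}^n$ a *winner signal* if $x_{t,y_t}=1$ for all $t$.

Unless stated otherwise, $\mu$ is the Dirichlet distribution with parameter $\alpha\in(0,\infty)^m$, and $E_\alpha$ is the corresponding expectation. Put $c=\sum_i\alpha_i$ and $\mathbf p=\alpha/c$. If $\mathbf e_i$ denotes the $i$th unit vector, then

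$$E_\alpha[b_i\varphi]=p_iE_{\alpha+\mathbf e_i}\varphi,\qquad E_\alpha\varphi=\sum_ip_iE_{\alpha+\mathbf e_i}\varphi.\tag{2}$$

For $\mathbf z,\mathbf w\in\mathbb R^m$ define

$$F_\alpha(\mathbf z)=E_\alpha e^{\mathbf b\cdot\mathbf z},\qquad \mathbf q(\mathbf z)=\frac{E_\alpha[\mathbf b\,e^{\mathbf b\cdot\mathbf z}]}{F_\alpha(\mathbf z)},\qquad \langle\mathbf z,\mathbf w\rangle=\sum_i\frac{z_iw_i}{p_i}.$$

We write $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the Dirichlet parameters involved.

**2. Bounds for ratios of Laplace transforms.** We begin with a product formula. Let

$$\Phi_\nu(r)=\sum_{k\ge0}\frac{(-r)^k}{k!\,(\nu)_k}.$$

**Lemma 1.** *Let $C(\mathbf b)=\sum_ib_iz_iw_i-(\mathbf b\cdot\mathbf z)(\mathbf b\cdot\mathbf w)$. Then*

$$F_\alpha(\mathbf z)F_\alpha(\mathbf w)=E_\alpha\big[e^{\mathbf b\cdot(\mathbf z+\mathbf w)}\,\Phi_c(C(\mathbf b))\big].$$

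*Proof.* We use the classical identity $E_\alpha(\mathbf b\cdot\mathbf x)^{-c}=\prod_ix_i^{-\alpha_i}$ for positive $\mathbf x$; see Carlson (1977). Take $x_i=(1-sz_i)(1-s'w_i)$ with $s,s'$ small. Writing $X=\mathbf b\cdot\mathbf z$ and $Y=\mathbf b\cdot\mathbf w$, we have

$$\mathbf b\cdot\mathbf x=(1-sX)(1-s'Y)+ss'C.$$

The product $\prod_ix_i^{-\alpha_i}$ splits into two factors, and the identity applies to each of them. Hence

$$E_\alpha(1-sX)^{-c}\,E_\alpha(1-s'Y)^{-c}=\sum_{k\ge0}\frac{(c)_k}{k!}E_\alpha\left[(-C)^k\frac{s^k}{(1-sX)^{c+k}}\,\frac{s'^k}{(1-s'Y)^{c+k}}\right].$$

On both sides, divide the coefficient of $s^as'^{a'}$ by $(c)_a(c)_{a'}$ and sum over $a,a'$. Since $(c)_{k+j}=(c)_k(c+k)_j$, this turns $s^k(1-sX)^{-c-k}$ into $e^X/(c)_k$, and similarly for $Y$. The resulting series converge absolutely and uniformly in $\mathbf b$, which gives the formula. ∎

**Lemma 2.** *If $c\ge1/2$, then $(c+1)\Phi_{c+1}(r)-c\,\Phi_c(r)\le1$ for all real $r$.*

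*Proof.* The left side equals

$$\Psi_c(r)=\sum_{k\ge0}\frac{(1-k)(-r)^k}{k!\,(c+1)_k}.$$

For $r\le0$, every term after the first is nonpositive. For $\theta>0$,

$$\Psi_{1/2}(\theta^2/4)=\frac{3\sin\theta}{2\theta}-\frac{\cos\theta}{2}.$$

This is at most 1 by the Cusa–Huygens inequality $3\sin\theta\le\theta(2+\cos\theta)$. That inequality holds for all $\theta\ge0$, since the derivative of $\theta-3\sin\theta/(2+\cos\theta)$ is $(1-\cos\theta)^2/(2+\cos\theta)^2$.

For $c>1/2$, let $R$ have the beta $(3/2,c-1/2)$ distribution. Then $ER^k=(3/2)_k/(c+1)_k$, so $\Psi_c(r)=E\Psi_{1/2}(Rr)\le1$. ∎

The next lemma handles small values of $c$. For a symmetric matrix $d$, let $\bar d_i=\sum_jp_jd_{ij}$. In this lemma, $E$ denotes averaging over independent indices with distribution $\mathbf p$, and products are entrywise.

**Lemma 3.** *Let $0<c\le1/2$, $\kappa=2c/(c+2)$ and $\lambda=c^2/((c+1)(c+2))$. Let $h_{ij}=(Z_i-Z_j)^2$ and $h'_{ij}=(Z'_i-Z'_j)^2$ for real vectors $Z,Z'$. If $d,d'$ are symmetric, $\frac23h\le d\le h$ and $\frac23h'\le d'\le h'$, then*

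$$\Lambda(d,d'):=E[dd']-\kappa E[\bar d\,\bar d']+\lambda\,Ed\,Ed'\ge0.$$

*Proof.* The claim is trivial if $Z$ or $Z'$ is constant. Otherwise we may assume that both have mean 0 and variance 1, so that $\bar h=Z^2+1$ and $\bar h'=Z'^2+1$. Put $r=h-d$ and $r'=h'-d'$. Thus $0\le r\le h/3$ and $0\le r'\le h'/3$. Define

$$\zeta=E[Z^2Z'^2],\qquad H=E[hh'],\qquad\sigma=E[rh'+hr'],\qquad\tau=Er+Er'.$$

Then $H=2\zeta+2+4(E[ZZ'])^2\ge2(1+\zeta)$ and $\sigma\le2H/3$.

From $(h/3-r)(h'/3-r')\ge0$ we obtain

$$E[dd']\ge\tfrac89H-\tfrac23\sigma.$$

Next, $h_{ij}\le2Z_i^2+2Z_j^2$ and its primed version give $E[\bar r\bar h'+\bar h\bar r']\ge\tau+\sigma/4$. Also $\bar r\bar r'\le(\bar r\bar h'+\bar h\bar r')/6$ and $E[\bar h\bar h']=\zeta+3$. Therefore

$$E[\bar d\,\bar d']\le\zeta+3-\tfrac56(\tau+\sigma/4).$$

Finally, $Ed\,Ed'=(2-Er)(2-Er')\ge4-2\tau$. Combining the three bounds,

$$\Lambda\ge\tfrac89H-\big(\tfrac23-\tfrac5{24}\kappa\big)\sigma-\kappa(\zeta+3)+4\lambda+\big(\tfrac56\kappa-2\lambda\big)\tau.$$

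Since $\kappa\le2/5$ and $\lambda\le\kappa/6$, both coefficients in large parentheses are positive. Drop the last term, and use $\sigma\le2H/3$ and then $H\ge2(1+\zeta)$. This gives

$$\Lambda\ge\big(\tfrac89-\tfrac{13}{18}\kappa\big)\zeta+\frac{16-25c-5c^2}{9(c+1)(c+2)}>0.\qquad∎$$

**Theorem 1.** *For every $\alpha\in(0,\infty)^m$ and all $\mathbf z,\mathbf w\in\mathbb R^m$,*

$$\frac{F_\alpha(\mathbf z+\mathbf w)}{F_\alpha(\mathbf z)F_\alpha(\mathbf w)}\ge1+(c+1)\big\langle\mathbf q(\mathbf z)-\mathbf p,\ \mathbf q(\mathbf w)-\mathbf p\big\rangle.\tag{3}$$

*Proof.* Write $f$, $f_i$, $f_{ij}$ for the values at $\mathbf z$ of $F_\alpha$, $F_{\alpha+\mathbf e_i}$, $F_{\alpha+\mathbf e_i+\mathbf e_j}$. Write $g$, $g_i$, $g_{ij}$ for their values at $\mathbf w$. Let

$$p_{ij}=E_\alpha[b_ib_j]=\frac{c\,p_ip_j+p_i1_{\{i=j\}}}{c+1},$$

and put

$$\rho_0=fg,\qquad\rho_1=\sum_ip_if_ig_i,\qquad\rho_2=\sum_{i,j}p_{ij}f_{ij}g_{ij}.$$

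By (2), $q_i(\mathbf z)=p_if_i/f$. Hence (3) is equivalent to

$$F_\alpha(\mathbf z+\mathbf w)\ge(c+1)\rho_1-c\rho_0.\tag{4}$$

(i) Suppose $c\ge1/2$. Apply Lemma 1 to $\alpha$ and to each $\alpha+\mathbf e_i$, and use (2). The right side of (4) becomes $E_\alpha[e^{\mathbf b\cdot(\mathbf z+\mathbf w)}\Psi_c(C(\mathbf b))]$. Lemma 2 now gives (4).

(ii) Suppose $c<1/2$. Part (i) applies to each $\alpha+\mathbf e_i$. Averaging with the weights $p_i$ gives $F_\alpha(\mathbf z+\mathbf w)\ge(c+2)\rho_2-(c+1)\rho_1$. It therefore suffices to prove

$$\Omega:=(c+2)\rho_2-2(c+1)\rho_1+c\rho_0\ge0.$$

By (2), $p_if_i=\sum_jp_{ij}f_{ij}$ and $f=\sum_ip_if_i$, and likewise for $g$. Through these relations, $\Omega$ is a symmetric bilinear form in the symmetric matrices $(f_{ij})$ and $(g_{ij})$.

This form vanishes when $f_{ij}=a_i+a_j$. Indeed, with $\bar a=\sum_ip_ia_i$ and $s=\sum_ip_ia_ig_i$, we then have

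$$\rho_2=2s,\qquad(c+1)\rho_1=(c+2)s+c\bar ag,\qquad\rho_0=2\bar ag.$$

We may thus replace the two matrices by

$$d_{ij}=\tfrac12(f_{ii}+f_{jj})-f_{ij},\qquad d'_{ij}=\tfrac12(g_{ii}+g_{jj})-g_{ij}.$$

These have zero diagonals, and substitution gives

$$\Omega=\frac{c(c+2)}{c+1}\,\Lambda(d,d').$$

A Dirichlet $(\alpha+\mathbf e_i+\mathbf e_j)$ vector is distributed as $(1-R)\mathbf b+R(\theta\mathbf e_i+(1-\theta)\mathbf e_j)$. Here $\mathbf b$ is Dirichlet $(\alpha)$, $R$ is beta $(2,c)$, $\theta$ is uniform on $[0,1]$, and the three are independent. Integrating over $\theta$, we find $d_{ij}=E[e^{(1-R)\mathbf b\cdot\mathbf z}D_{ij}(R)]$, where

$$D_{ij}(R)=e^{R(z_i+z_j)/2}\Big(\cosh\eta-\frac{\sinh\eta}{\eta}\Big),\qquad\eta=\tfrac12R(z_i-z_j).$$

Comparing power series shows that $1\le(\sinh\eta)/\eta\le(2+\cosh\eta)/3$. With $Z_i=e^{Rz_i/2}/\sqrt2$, this says that

$$\tfrac23(Z_i-Z_j)^2\le D_{ij}(R)\le(Z_i-Z_j)^2.$$

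Thus $d$, and likewise $d'$, is a positive mixture of matrices of the kind in Lemma 3. Bilinearity gives $\Lambda(d,d')\ge0$. ∎

*Note.* The covariance matrix of $\mathbf b$ is $(\operatorname{diag}\mathbf p-\mathbf p\mathbf p^T)/(c+1)$. So (3) states that the covariance of $e^{\mathbf b\cdot\mathbf z}$ and $e^{\mathbf b\cdot\mathbf w}$ is at least that of their best affine approximations, which is the form of Hu's inequality.

**3. Bounds for the largest universal wealth.** We need one elementary estimate.

**Lemma 4.** *Let $\beta\in(0,\infty)^m$ and $\mathbf a\in[0,\infty)^m$, and put $P=\prod_j(1+a_j)^{-\beta_j}$.*

(i) $E_\beta e^{-\mathbf b\cdot\mathbf a}\lesssim P$.

(ii) *If $\min_ja_j=0$, then $E_\beta e^{-\mathbf b\cdot\mathbf a}\gtrsim P$. If in addition $\mathbf a=\sum_t\mathbf u_t$ with $\mathbf u_t\in[0,1]^m$, then $E_\beta\prod_t(1-\mathbf b\cdot\mathbf u_t)\gtrsim P$.*

*Proof.* (i) The regions $\{b_l\ge1/m\}$ cover $B$. On such a region, use the coordinates $b_j$, $j\ne l$. The integral over the region is

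$$\lesssim e^{-a_l/m}\prod_{j\ne l}\int_0^1s^{\beta_j-1}e^{-a_js}\,ds\lesssim P.$$

(ii) Let $a_i=0$, and consider the event that $b_j\le1/(2m(1+a_j))$ for all $j\ne i$. On this event $b_i\ge1/2$, so its probability is $\gtrsim P$. Both integrands are at least $1-\mathbf b\cdot\mathbf a\ge1/2$ there. ∎

**Theorem 2.** *For every $\alpha\in(0,\infty)^m$ there is a constant $K=K(\alpha)$ with the following property. For every $n$ and every $\mathbf x^n$ of spread at most $\delta\le1$, there are $k\le m$ portfolios $\mathbf q_1,\dots,\mathbf q_k$ and side information $y^n\in\{1,\dots,k\}^n$ such that*

$$\mathbf q_{y_t}\cdot\mathbf x_t=\max_y\ \mathbf q_y\cdot\mathbf x_t\quad\text{for all }t,\qquad\frac{W_\infty(\mathbf x^n)}{\hat S_n(\mathbf x^n\mid y^n)}\le e^{K\delta}.\tag{5}$$

*In particular, $W_m\le W_\infty\le e^{K\delta}W_m$. For the uniform weighting and $\delta<1$, the exponent $K\delta$ may be replaced by $4m(m-1)\delta/(1-\delta)$.*

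*Proof.* For any side information, put

$$\mathbf U_y=\sum_{t:\,y_t=y}\mathbf u_t,\qquad T(y^n)=\prod_yF_\alpha(-\mathbf U_y).$$

Since $1-v\le e^{-v}$, we have $\hat S_n(\mathbf x^n\mid y^n)\le T(y^n)$. Fix a maximizer $y^n$ of $T$ with the fewest states, and number these $1,\dots,k$. Then $W_\infty\le T(y^n)$.

Let $\pi_y$ be the probability measure proportional to $e^{-\mathbf b\cdot\mathbf U_y}d\mu$. Let $\mathbf q_y=\mathbf q(-\mathbf U_y)$ be its mean, and put $v_t=\mathbf q_{y_t}\cdot\mathbf u_t$.

(i) *The number of states.* Merging two states $y\ne y'$ strictly lowers $T$. By Theorem 1,

$$\langle\mathbf q_y-\mathbf p,\ \mathbf q_{y'}-\mathbf p\rangle<0.$$

The vectors $\mathbf q_y-\mathbf p$ lie in a Euclidean space of dimension $m-1$. Such a space contains at most $m$ vectors with pairwise negative inner products. Hence $k\le m$.

(ii) *The form of the states.* Moving day $t$ from its state $y$ to another state $y'$ multiplies $T$ by

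$$E_{\pi_y}e^{\mathbf b\cdot\mathbf u_t}\,E_{\pi_{y'}}e^{-\mathbf b\cdot\mathbf u_t}\ge e^{(\mathbf q_y-\mathbf q_{y'})\cdot\mathbf u_t},$$

by Jensen's inequality. This factor is at most 1, which proves the first assertion in (5). We may also take for $y'$ a new, empty state, whose mean is $\mathbf p$. This gives

$$\mathbf q_{y_t}\cdot\mathbf x_t\ge\mathbf p\cdot\mathbf x_t\ge\min_ip_i.\tag{6}$$

(iii) *A bound for $\sum v_t^2$.* Consider the logarithm of the gamma ratio that occurs in Tan's bound,

$$G_j(s)=-\log E_\alpha b_j^s=\log\frac{\Gamma(\alpha_j)\Gamma(c+s)}{\Gamma(c)\Gamma(\alpha_j+s)},\qquad s\ge0.$$

Its derivative satisfies

$$G_j'(s)=\sum_{l\ge0}\Big(\frac1{\alpha_j+s+l}-\frac1{c+s+l}\Big)\lesssim\frac1{1+s}.$$

Thus $A_j=\int_0^\infty G_j'(s)^2\,ds$ is finite.

Let $D$ be any set of $N$ days with $u_{tj}=0$, and move all of them to one new state. By Jensen's inequality, their removal multiplies the old factors of $T$ by at least $\exp(\sum_{t\in D}v_t)$. The new state contributes at least

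$$E_\alpha e^{-N\delta(1-b_j)}\ge E_\alpha b_j^{N\delta}=e^{-G_j(N\delta)}.$$

Maximality of $T$ therefore gives $\sum_{t\in D}v_t\le G_j(N\delta)$.

Arrange the values $v_t$ of the days with $u_{tj}=0$ as $v_{(1)}\ge v_{(2)}\ge\cdots\ge0$. Put $\gamma_N=G_j(N\delta)-G_j((N-1)\delta)$. Summation by parts gives $\sum v_{(N)}^2\le\sum v_{(N)}\gamma_N$. Two applications of the Cauchy–Schwarz inequality then give

$$\sum_Nv_{(N)}^2\le\sum_N\gamma_N^2\le\delta A_j.$$

Every day has a winner, so

$$\sum_{t=1}^nv_t^2\le\delta\sum_{j=1}^mA_j.\tag{7}$$

(iv) *Comparison of $T$ with the wealth.* For $0\le v<1$, let

$$\psi(v)=-\log(1-v)-v\le v^2\Big(1+\log\frac1{1-v}\Big).$$

By Jensen's inequality,

$$\log\frac{T(y^n)}{\hat S_n(\mathbf x^n\mid y^n)}=-\sum_y\log E_{\pi_y}\exp\Big(-\sum_{t:\,y_t=y}\psi(\mathbf b\cdot\mathbf u_t)\Big)\le\sum_tE_{\pi_{y_t}}\psi(\mathbf b\cdot\mathbf u_t).\tag{8}$$

Fix $t$. Put $y=y_t$ and $\mathbf a=\mathbf U_y-(\min_jU_{yj})\mathbf 1$. For $s\in\{1,4,-\alpha_i/2\}$, apply Lemma 4 with the parameters $\alpha+s\mathbf e_i$ and $\alpha$. This gives $E_{\pi_y}b_i^s\asymp(1+a_i)^{-s}$, and hence

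$$E_{\pi_y}b_i^s\asymp q_{yi}^s.\tag{9}$$

The case $s=4$ and Minkowski's inequality give $E_{\pi_y}(\mathbf b\cdot\mathbf u_t)^4\lesssim v_t^4$.

By (6), some index $i$ satisfies $q_{yi}x_{ti}\gtrsim1$. Since $\mathbf b\cdot\mathbf x_t\ge b_ix_{ti}$, the case $s=-\alpha_i/2$ of (9) gives

$$E_{\pi_y}\Big(1+\log\frac1{\mathbf b\cdot\mathbf x_t}\Big)^2\lesssim E_{\pi_y}(b_ix_{ti})^{-\alpha_i/2}\lesssim1.$$

By the Cauchy–Schwarz inequality, $E_{\pi_y}\psi(\mathbf b\cdot\mathbf u_t)\lesssim v_t^2$. Together with (7), (8) and $W_\infty\le T(y^n)$, this proves (5).

(v) *The uniform weighting.* Here $\pi_y$ is log-concave, so $\mathbf b\cdot\mathbf u_t$ is a nonnegative log-concave random variable. Such a variable has increasing failure rate, so its second moment is at most twice its squared mean (Barlow and Proschan (1965)). Also $\psi(v)\le v^2/(2(1-\delta))$ for $v\le\delta$. The right side of (8) is therefore at most $\sum_tv_t^2/(1-\delta)$.

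Finally, $G_j'(s)=\sum_{l=1}^{m-1}(l+s)^{-1}$. Minkowski's inequality gives $A_j\le(\sum_{l<m}l^{-1/2})^2\le4(m-1)$, and (7) completes the proof. ∎

We now determine what is lost by naming the winning stock.

**Theorem 3.** (i) *For $m=2$ and any weighting $\mu$, every winner signal attains $W_\infty(\mathbf x^n)$.*

(ii) *For $m\ge3$ and the Dirichlet $(\alpha)$ weighting, uniformly in $n\ge1$ and $0<\delta\le1$,*

$$\sup\frac{W_\infty(\mathbf x^n)}{\hat S_n(\mathbf x^n\mid y^n)}\asymp(1+n\delta)^{(m-2)c}.$$

*The supremum is over all $\mathbf x^n$ of spread at most $\delta$ and their winner signals $y^n$. The same holds if each day is required to have a unique winner.*

*Proof.* (i) Fix a winner signal, and take any other side information. In each of its states $y$, write the product of the daily returns as $\varphi_y\chi_y$. Here $\varphi_y$ collects the days for which the winner signal is 1, and $\chi_y$ collects the others.

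All these functions are nonnegative. Each $\varphi_y$ is nondecreasing in $b_1$, and each $\chi_y$ is nonincreasing. Chebyshev's inequality for monotone functions gives

$$\prod_y\int\varphi_y\chi_y\,d\mu\le\prod_y\int\varphi_y\,d\mu\int\chi_y\,d\mu\le\int\prod_y\varphi_y\,d\mu\int\prod_y\chi_y\,d\mu.$$

The right side is the wealth under the winner signal.

(ii) Let $V_j=\sum_tu_{tj}\le n\delta$. The maximizer of $T$ in the preceding proof has at most $m$ states. By Lemma 4(i),

$$W_\infty\lesssim\prod_y\prod_j(1+U_{yj})^{-\alpha_j}\le\prod_j(1+V_j)^{-\alpha_j}.$$

Under a winner signal, stock $i$ has no shortfall in state $i$. By Lemma 4(ii), the wealth is

$$\gtrsim\prod_i\prod_{j\ne i}(1+V_j)^{-\alpha_j}=\prod_j(1+V_j)^{-(m-1)\alpha_j}.$$

This proves the upper bound.

For the lower bound, let $N=\lfloor n/(m(m-1))\rfloor$ and $0<\varepsilon\le\delta$. For each ordered pair $i\ne j$, take $N$ days with shortfall vector $\delta\mathbf e_j+\varepsilon(\mathbf 1-\mathbf e_i-\mathbf e_j)$. Give each remaining day the shortfall vector $\varepsilon(\mathbf 1-\mathbf e_1)$. Every day then has a unique winner.

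Let $\varepsilon\to0$. By Lemma 4(i), the limiting wealth under the winner signal is

$$\lesssim\prod_i(1+N\delta)^{-(c-\alpha_i)}=(1+N\delta)^{-(m-1)c}.$$

Now name the *loser* $j$ instead, and assign the remaining days arbitrarily. By Lemma 4(ii), the limiting wealth is $\gtrsim\prod_j(1+N\delta)^{-\alpha_j}=(1+N\delta)^{-c}$. Since $1+N\delta\asymp1+n\delta$, the result follows. ∎

The first three remarks below show in what sense Theorem 2 is sharp. The fourth applies to side information that is given in advance and may be inaccurate.

**Remark 1.** *For every Dirichlet weighting and every $0<\delta\le1$, the ratio $W_m/W_{m-1}$ can grow exponentially in $n$ on sequences of spread $\delta$.*

**Remark 2.** *For $m\ge3$ and every Dirichlet weighting, there are sequences of $m+3$ days, of arbitrarily small spread, with $W_{m+1}>W_m$.*

**Remark 3.** *For $m\ge3$ and any $k$ and $M$, there is a weighting with a smooth positive density for which $W_\infty>MW_k$ on sequences of arbitrarily small spread.*

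**Remark 4.** *Take a Dirichlet weighting and positive price relatives, and let $r_t=\log(\max_ix_{ti}/\min_ix_{ti})$. The states of any side information can be merged into at most $m$ states while retaining at least the fraction $\exp(-\sum_tr_t^2/8)$ of the universal wealth.*

*Proof of Remark 1.* For each $i$, take $N$ days with shortfall vector $\delta(\mathbf 1-\mathbf e_i)$. A state containing $n_y$ of these days has $\min_jU_{yj}\ge\delta(n_y-N)$. Its wealth is thus at most $e^{-\delta(n_y-N)}$. Since $\sum_yn_y=mN$, we get $W_{m-1}\le e^{-\delta N}$. By Lemma 4(ii), the winner signal earns $\gtrsim(1+N\delta)^{-(m-1)c}$. ∎

*Proof of Remark 2.* We drop the normalization of $\mathbf x_t$. Let $\mathcal H$ be the $(m-1)$-dimensional space of linear functions of $\mathbf b$ with mean zero. For every small $\ell\in\mathcal H$, the function $1+\ell$ is the return of a day of small spread. Write $(\cdot,\cdot)$ for the inner product of $L^2(\mu)$ and $\Pi$ for the projection onto $\mathcal H$. Put $Q\varphi=\varphi-E_\alpha\varphi-\Pi\varphi$.

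Choose orthonormal $\ell_1,\ell_2\in\mathcal H$, and let $Q_i=Q(\ell_i^2)$. Since $\ell_1^2-\ell_2^2$ is not affine, $Q_1\ne Q_2$. Label the two functions so that $\|Q_1\|\ge\|Q_2\|$. Then $(Q_1,Q_2)<\|Q_1\|^2$, so there is $\theta\in(0,1)$ with

$$(Q_1,\ Q_2-\theta^2Q_1)<0.$$

Fix $0<\eta<(1-\theta^2)/2$. Let $A$ consist of two days with return $1+\varepsilon\eta(\ell_1+s\ell_2)$. Let $A'$ consist of two days with returns $1+\varepsilon(\ell_2\pm\theta\ell_1)$. Denote the products of the returns in $A$ and $A'$ by $f$ and $g$.

For days with returns $1+\varepsilon\varphi_t$, where $\varphi_t\in\mathcal H$, we have

$$\log E_\alpha\prod_t(1+\varepsilon\varphi_t)=\varepsilon^2\sum_{t<t'}(\varphi_t,\varphi_{t'})+O(\varepsilon^3).\tag{10}$$

At $s=0$ these inner products are $\eta^2$ within $A$, $1-\theta^2$ within $A'$, and $\pm\eta\theta$ between the two. As $2\eta\theta<1-\theta^2$, the total leading term is maximized only by the partitions $\{A,A'\}$ and $\{A\cup A'\}$. Hence there is $s_0>0$ such that, for $|s|\le s_0$ and small $\varepsilon$, no other partition is optimal.

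After decreasing $s_0$, we also have

$$(Qf,Qg)=\varepsilon^4\eta^2\big(Q((\ell_1+s\ell_2)^2),\ Q_2-\theta^2Q_1\big)<0.$$

Moreover, $(\Pi f,\Pi g)=4\varepsilon^2\eta s+O(\varepsilon^3)$ uniformly for $|s|\le s_0$. For small $\varepsilon$, the intermediate value theorem gives an $s$ with $(\Pi f,\Pi g)=-\frac12(Qf,Qg)>0$. Then

$$\operatorname{Cov}(f,g)=(\Pi f,\Pi g)+(Qf,Qg)<0.$$

So $\{A,A'\}$ is the unique optimal partition, although $\Pi f$ and $\Pi g$ form an acute angle.

Because the angle is acute, there is an orthonormal basis $\omega_1,\dots,\omega_{m-1}$ of $\mathcal H$ in which both vectors have positive coordinates. For small $\gamma>0$, put $\varphi_i=-\omega_i+\gamma\sum_j\omega_j$. These functions have negative inner products with one another, with $f$ and with $g$. Add $m-1$ days with returns $1+\tau\varphi_i$.

For small $\tau>0$, an optimal partition must still induce $\{A,A'\}$ on the first four days. Compare it with the partition that keeps every new day alone. If any new day joins $A$ or $A'$, the wealth is lower at order $\tau$. If none does but some new days share a state, it is lower at order $\tau^2$, by (10). Thus the unique optimal partition has $m+1$ states. ∎

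*Proof of Remark 3.* Take distinct points $\mathbf b^1,\dots,\mathbf b^{k+1}$ on a circle inside $B$. Choose vectors $\mathbf z_j$ with $\mathbf b^j\cdot\mathbf z_j=0$ and $\mathbf b^i\cdot\mathbf z_j\le-1$ for $i\ne j$. For each $j$, take $N$ days with price-relative vector $\mathbf 1+L\mathbf z_j/N$.

Suppose a state contains the fraction $\theta_j$ of the days of type $j$. As $N\to\infty$, its wealth differs by $o(1)$, uniformly in $\theta\in[0,1]^{k+1}$, from

$$\int\exp\Big(L\sum_j\theta_j\,\mathbf b\cdot\mathbf z_j\Big)d\mu.\tag{11}$$

First let $\mu$ be uniform on the $k+1$ points. If the states are the types, the product of the integrals (11) is at least $(k+1)^{-(k+1)}$. On the other hand, (11) is at most $\exp(-L(\sum_j\theta_j-1))$. With at most $k$ states, the product is therefore at most $e^{-L}$.

Choose $L$ so that the ratio of these two bounds exceeds $2M$. Now approximate $\mu$ weakly by weightings with smooth positive densities. The integrals (11) converge uniformly in $\theta$ and are bounded away from zero. For a close enough approximation, $W_\infty>MW_k$ holds for all large $N$, and the spread tends to zero. ∎

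*Proof of Remark 4.* Let $\mathbf z_t=(\log x_{ti})_i$. Jensen's inequality and the lemma of Hoeffding (1963) give

$$e^{\mathbf b\cdot\mathbf z_t}\le\mathbf b\cdot\mathbf x_t\le e^{\mathbf b\cdot\mathbf z_t+r_t^2/8}.$$

So the wealth lies between $\prod_yF_\alpha(\mathbf Z_y)$ and $e^{\sum_tr_t^2/8}\prod_yF_\alpha(\mathbf Z_y)$, where $\mathbf Z_y=\sum_{t:\,y_t=y}\mathbf z_t$. While more than $m$ states remain, two of the vectors $\mathbf q(\mathbf Z_y)-\mathbf p$ have a nonnegative inner product. By Theorem 1, merging those two states does not lower $\prod_yF_\alpha(\mathbf Z_y)$. ∎

**Further Comments.** (i) In Theorem 2, the state of a day is a function of that day's price-relative vector, as in Tan (2004). The portfolios $\mathbf q_y$ defining this function depend on the whole sequence. The investor need not know them, since (1) is earned from the states and past prices alone. We make no claim about a source of side information that sees only one day ahead.

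(ii) Theorem 2 shows that $\log(W_\infty/W_m)=O(\delta)$ uniformly in $n$, and Remark 2 shows that this quantity can be positive when $m\ge3$. We have not determined its exact order as $\delta\to0$, nor the largest number of states needed to attain $W_\infty$ exactly.
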